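\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\true{\mathbf{tt}} \def\false{\mathbf{ff}}
\def\X{\mathbf{X}} \def\F{\mathbf{F}} \def\G{\mathbf{G}}
\def\U{\mathbin{\mathbf{U}}} \def\W{\mathbin{\mathbf{W}}}
\def\M{\mathbin{\mathbf{M}}} \def\R{\mathbin{\mathbf{R}}}
\newcommand{\op}{\mathit{op}}
\newcommand{\af}{\mathit{af}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\qee}{\hfill$\triangle$}

\title{One Lemma, Used Twice:\\ A Short Proof of the Master Theorem for LTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Master Theorem of Esparza,
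K\v{r}et\'insk\'y, and Sickert, the decomposition of LTL formulas in negation
normal form that underlies their translations into $\omega$-automata. Apart
from routine facts about negation and the ``after'' function, the proof needs
one structural induction, which establishes soundness. Completeness follows by
applying the same lemma to the negated formula. Stable words and the separate
induction that validates the guessed subformulas are no longer required.
\end{abstract}

\section{Introduction}

Many algorithms for verification and synthesis begin by turning a formula of
linear temporal logic (LTL) \cite{Pnu77} into an automaton on infinite words.
Esparza, K\v{r}et\'insk\'y, and Sickert \cite{EKS18,EKS20} showed that
deterministic, limit-deterministic, and nondeterministic automata of
asymptotically optimal size can all be obtained from one logical statement,
their \emph{Master Theorem}. It says that a word satisfies a formula exactly
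when there is \emph{advice}, consisting of two sets of subformulas, for which
three simple conditions hold. One set claims that its members hold infinitely
often, and the other that its members hold almost always. Two of the conditions
test these claims, and the remaining one uses them to evaluate the formula.

The proof in \cite{EKS18} compares the advice with the actual behaviour of the
word. It shows that every word has stable suffixes, proves four implications by
four structural inductions, shows by a fifth induction that advice passing the
tests is true, and finally shows that the true advice passes the tests. The
Isabelle formalization \cite{BSS19} and the extension to past operators
\cite{ALP24} are built on the same plan. We prove the theorem of \cite{EKS18},
with the same syntax and the same conditions, by a shorter route.

\paragraph{One Invariant.}
If the advice passes the tests, then rewriting a formula with it can only make
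the formula harder to satisfy on the given word. This holds at all positions
for one of the two rewritings of \cite{EKS18}, and from some position on for
the other. When both statements are proved together, each supplies the missing
step of the other.

\paragraph{Greedy Advice.}
We do not read the advice off the behaviour of the word. We run the tests,
shortest subformula first, and keep the subformulas that pass. Two of the three
conditions then hold by construction.

\paragraph{Completeness from Soundness.}
If a subformula fails its test, then its negation passes the dual test. So the
rejected subformulas provide advice for the negated formula. For this advice,
the invariant is the contrapositive of the implication needed for the remaining
condition.

\paragraph{Structure of the Paper.}
Sections~\ref{sec:prelim} and~\ref{sec:after} fix notation and recall the
``after'' function. Section~\ref{sec:master} proves the Master Theorem.
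Section~\ref{sec:cons} derives the forms of the theorem that the automata
constructions use. Section~\ref{sec:disc} compares the proof with earlier ones.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Linear Temporal Logic}

Fix a finite set $Ap$ of atomic propositions. A \emph{word} is an infinite
sequence $w=w[0]w[1]\cdots$ of subsets of $Ap$. We write $w_i$ for
$w[i]w[i+1]\cdots$ and $w_{0i}$ for $w[0]\cdots w[i-1]$. Formulas are in
negation normal form:
\[
\varphi ::= \true \mid \false \mid a \mid \neg a \mid \varphi\wedge\varphi \mid
\varphi\vee\varphi \mid \X\varphi \mid \F\varphi \mid \varphi\U\varphi \mid
\varphi\M\varphi \mid \G\varphi \mid \varphi\W\varphi \mid \varphi\R\varphi
\]
with $a\in Ap$. Literals are evaluated in $w[0]$, constants and Boolean
connectives have their usual meaning, and
\[
\begin{array}{lcl}
w\models\X\alpha &\text{iff}& w_1\models\alpha\\
w\models\F\alpha &\text{iff}& \exists k.\ w_k\models\alpha\\
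w\models\G\alpha &\text{iff}& \forall k.\ w_k\models\alpha\\
w\models\alpha\U\beta &\text{iff}& \exists k.\ w_k\models\beta
   \text{ and } \forall j<k.\ w_j\models\alpha\\
w\models\alpha\M\beta &\text{iff}& \exists k.\ w_k\models\alpha
   \text{ and } \forall j\le k.\ w_j\models\beta\\
w\models\alpha\W\beta &\text{iff}& w\models\alpha\U\beta
   \text{ or } w\models\G\alpha\\
w\models\alpha\R\beta &\text{iff}& w\models\alpha\M\beta
   \text{ or } w\models\G\beta.
\end{array}
\]
We regard constants and literals as operators without arguments. Every formula
then has the form $\op(\vec\alpha)$, where $\vec\alpha$ is a list of at most two
formulas. We call $\F,\mathbf{U},\mathbf{M}$ the \emph{$\mu$-operators} and
$\G,\mathbf{W},\mathbf{R}$ the \emph{$\nu$-operators}. A \emph{$\mu$-formula}
has a $\mu$-operator at its root, and $\mu(\varphi)$ is the set of
$\mu$-formulas among the subformulas of $\varphi$, including $\varphi$ itself.
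We define \emph{$\nu$-formulas} and $\nu(\varphi)$ in the same way.

The \emph{negation} $\ol\varphi$ arises from $\varphi$ by exchanging every
operator for its dual:
\[
\true\leftrightarrow\false,\quad a\leftrightarrow\neg a,\quad
{\wedge}\leftrightarrow{\vee},\quad \X\leftrightarrow\X,\quad
\F\leftrightarrow\G,\quad {\U}\leftrightarrow{\R},\quad
{\M}\leftrightarrow{\W}.
\]
Negation is an involution that swaps $\mu$- and $\nu$-formulas. By the usual
duality laws, $w\models\ol\varphi$ iff $w\not\models\varphi$.

\subsection{Comparing Formulas along a Word}

Given a word $w$, which will be clear from the context, we write
\[
\alpha\le_n\beta \qquad\text{if}\qquad
w_i\models\alpha \text{ implies } w_i\models\beta \text{ for every } i\ge n.
\]
Each relation $\le_n$ is transitive and contains $\le_0$. To every $\mu$- or
$\nu$-operator $\op$ we assign a \emph{twin} $\op^\circ$, where the twins of
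$\F$ and $\G$ discard their argument:
\[
\begin{array}{c|ccc|ccc}
\op       & \F    & {\U} & {\M} & \G     & {\R} & {\W}\\ \hline
\op^\circ & \true & {\W} & {\R} & \false & {\M} & {\U}
\end{array}
\]
The right half of the table is the dual of the left half, so taking twins
commutes with taking duals. We use two facts.
\begin{itemize}
\item[(M)] If $\vec\alpha\le_n\vec\beta$ componentwise, then
$\op(\vec\alpha)\le_n\op(\vec\beta)$, and likewise for $\op^\circ$.
\item[(T)] We have $\op^\circ(\vec\alpha)\le_0\op(\vec\alpha)$ if $\op$ is a
$\nu$-operator, and also if $\op$ is a $\mu$-operator and
$w\models\G\F\,\op(\vec\alpha)$.
\end{itemize}
Fact (M) holds because each semantic clause refers to its arguments only
positively, and only at present and future positions. For $\nu$-operators, (T)
is immediate from the clauses. If $\F\alpha$ holds infinitely often, then it
holds everywhere. If $\alpha\U\beta$ holds infinitely often, then so does
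$\beta$, and hence $\G\alpha\le_0\alpha\U\beta$. If $\alpha\M\beta$ holds
infinitely often, then so does $\alpha$, and hence $\G\beta\le_0\alpha\M\beta$.
This gives (T) for the $\mu$-operators.

\section{The ``after'' Function}
\label{sec:after}

The statement of the Master Theorem involves the function $\af$ of
\cite{EK14,EKS18}, which computes the obligation that is left once a prefix has
been read.

\begin{definition}
Let $\sigma\subseteq Ap$ be a letter. If $\psi$ is a constant or a literal, then
$\af(\psi,\sigma)\in\{\true,\false\}$ is its truth value in $\sigma$. The map
$\af(\cdot,\sigma)$ commutes with $\wedge$ and $\vee$, and otherwise
\[
\af(\psi,\sigma)=
\begin{cases}
\alpha & \text{if } \psi=\X\alpha\\
\af(\alpha,\sigma)\vee\psi & \text{if } \psi=\F\alpha\\
\af(\alpha,\sigma)\wedge\psi & \text{if } \psi=\G\alpha\\
\af(\beta,\sigma)\vee(\af(\alpha,\sigma)\wedge\psi)
   & \text{if } \psi=\alpha\U\beta \text{ or } \psi=\alpha\W\beta\\
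\af(\beta,\sigma)\wedge(\af(\alpha,\sigma)\vee\psi)
   & \text{if } \psi=\alpha\M\beta \text{ or } \psi=\alpha\R\beta.
\end{cases}
\]
For finite sequences of letters, $\af(\psi,\epsilon)=\psi$ and
$\af(\psi,\sigma u)=\af(\af(\psi,\sigma),u)$.
\end{definition}

\begin{lemma}\label{lem:af}
Let $\varphi$ be a formula, $w$ a word, and $i\ge0$. Then $w\models\varphi$ iff
$w_i\models\af(\varphi,w_{0i})$. Further, all $\mu$- and $\nu$-subformulas of
$\af(\varphi,w_{0i})$ are subformulas of $\varphi$.
\end{lemma}

\begin{proof}
It is enough to treat $i=1$ and iterate. The first claim follows by induction on
$\varphi$. For constants, literals, $\wedge$, $\vee$, and $\X$ it restates the
semantics. The last four lines of the definition correspond to the expansion
laws, which say that $\psi$ is equivalent to $\alpha\vee\X\psi$,
$\alpha\wedge\X\psi$, $\beta\vee(\alpha\wedge\X\psi)$, and
$\beta\wedge(\alpha\vee\X\psi)$, respectively. The second claim holds because
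the definition only combines constants and subformulas of $\varphi$ with
$\wedge$ and $\vee$.
\end{proof}

\section{The Master Theorem}
\label{sec:master}

We start with the idea. Suppose we are advised that $\G b$ holds almost always
and that $a\U\G b$ holds infinitely often. The first claim can be tested
directly. If it passes, then from some position on it is safe to replace $\G b$
by $\true$. Finitely many positions are irrelevant to the second claim, so we
can test that claim on $a\U\true$. If it passes too, then at every position it
is safe to replace $a\U\G b$ by $a\W\G b$. So the two kinds of replacement
justify each other as we move up the syntax tree.

Section~\ref{sec:advice} defines the replacements, and Section~\ref{sec:sound}
turns this argument into an induction. Section~\ref{sec:dual} observes that
negation exchanges the two replacements. Section~\ref{sec:proof} states and
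proves the theorem.

\subsection{The formulas $\psi[X]_\nu$ and $\psi[Y]_\mu$.}
\label{sec:advice}

\begin{definition}\label{def:advice}
An \emph{advice pair} $(X,Y)$ consists of a finite set $X$ of $\mu$-formulas and
a finite set $Y$ of $\nu$-formulas. For $\psi=\op(\vec\alpha)$ let
\begin{align*}
\psi[X]_\nu&=
\begin{cases}
\op(\vec\alpha[X]_\nu) & \text{if $\psi$ is not a $\mu$-formula}\\
\op^\circ(\vec\alpha[X]_\nu) & \text{if } \psi\in X\\
\false & \text{otherwise,}
\end{cases}\\[1mm]
\psi[Y]_\mu&=
\begin{cases}
\op(\vec\alpha[Y]_\mu) & \text{if $\psi$ is not a $\nu$-formula}\\
\true & \text{if } \psi\in Y\\
\op^\circ(\vec\alpha[Y]_\mu) & \text{otherwise,}
\end{cases}
\end{align*}
where lists are rewritten componentwise. The pair $(X,Y)$ is \emph{certified} on
a word $w$ if its members pass the following \emph{tests}:
\[
w\models\G\F(\psi[Y]_\mu) \text{ for all } \psi\in X,
\qquad
w\models\F\G(\psi[X]_\nu) \text{ for all } \psi\in Y.
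\]
\end{definition}

Spelling out the twins gives exactly the two maps of \cite[Section~5.2]{EKS18}.
The formula $\psi[X]_\nu$ contains no $\mu$-operator, and $\psi[Y]_\mu$ contains
no $\nu$-operator.

\subsection{Certified advice is sound.}
\label{sec:sound}

\begin{lemma}\label{lem:sound}
Let $(X,Y)$ be certified on $w$. Then there is an $n\ge0$ such that every
formula $\psi$ satisfies
\[
\text{\upshape(a)}\quad \psi[X]_\nu\le_0\psi
\qquad\text{and}\qquad
\text{\upshape(b)}\quad \psi[Y]_\mu\le_n\psi .
\]
\end{lemma}

\begin{proof}
The finitely many members of $Y$ pass their tests, so we can fix $n$ such that
$\true\le_n\chi[X]_\nu$ for all $\chi\in Y$. We prove (a) and (b) together by
induction on $\psi=\op(\vec\alpha)$.

Whenever a rewriting keeps the operator $\op$, its claim follows from the
induction hypothesis and (M). This covers constants and literals. It leaves only
(a) for $\mu$-formulas and (b) for $\nu$-formulas, and in both cases the other
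claim has just been proved for $\psi$ itself.

\smallskip\noindent\textbf{Claim (a) for a $\mu$-formula $\psi$.}
If $\psi\notin X$, then $\psi[X]_\nu=\false$. If $\psi\in X$, then $\psi[Y]_\mu$
holds infinitely often, and by (b) so does $\psi$. The induction hypothesis with
(M), followed by (T), gives
\[
\psi[X]_\nu=\op^\circ(\vec\alpha[X]_\nu)\le_0\op^\circ(\vec\alpha)\le_0\psi .
\]

\noindent\textbf{Claim (b) for a $\nu$-formula $\psi$.}
If $\psi\in Y$, then $\psi[Y]_\mu=\true\le_n\psi[X]_\nu\le_0\psi$ by the choice
of $n$ and (a). If $\psi\notin Y$, then the induction hypothesis with (M),
followed by (T), gives
\[
\psi[Y]_\mu=\op^\circ(\vec\alpha[Y]_\mu)\le_n\op^\circ(\vec\alpha)\le_0\psi .
\qedhere
\]
\end{proof}

\subsection{Negating the advice.}
\label{sec:dual}

Fix a formula $\varphi$ and sets $X\subseteq\mu(\varphi)$ and
$Y\subseteq\nu(\varphi)$. The \emph{dual pair} collects the negations of the
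subformulas that were left out:
\[
X'=\{\ol\chi\mid\chi\in\nu(\varphi)\setminus Y\},
\qquad
Y'=\{\ol\chi\mid\chi\in\mu(\varphi)\setminus X\}.
\]
The following identities are purely syntactic.

\begin{lemma}\label{lem:dual}
If all $\mu$- and $\nu$-subformulas of $\psi$ are subformulas of $\varphi$, then
\[
\ol{\psi[X]_\nu}=\ol\psi\,[Y']_\mu
\qquad\text{and}\qquad
\ol{\psi[Y]_\mu}=\ol\psi\,[X']_\nu .
\]
\end{lemma}

\begin{proof}
Both sides of the first identity obey the same recursion. If $\psi$ is not a
$\mu$-formula, then $\ol\psi$ is not a $\nu$-formula, and both rewritings keep
the operator. If $\psi\in X$, then $\ol\psi\notin Y'$, and both pass to the
twin, which commutes with taking duals. If $\psi\in\mu(\varphi)\setminus X$,
then $\ol\psi\in Y'$, and both sides are $\true$. For the second identity, apply
the first to $\ol\varphi$, $\ol\psi$, and the pair $(X',Y')$, whose dual is
$(X,Y)$, and negate both sides.
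\end{proof}

\subsection{Using soundness twice: The Master Theorem.}
\label{sec:proof}

\begin{theorem}[Master Theorem \cite{EKS18}]\label{thm:master}
A word $w$ satisfies a formula $\varphi$ if and only if some sets
$X\subseteq\mu(\varphi)$ and $Y\subseteq\nu(\varphi)$ meet the conditions
\begin{align*}
(1)&\quad \exists i.\ w_i\models\af(\varphi,w_{0i})[X]_\nu\\
(2)&\quad \forall\psi\in X.\ w\models\G\F(\psi[Y]_\mu)\\
(3)&\quad \forall\psi\in Y.\ w\models\F\G(\psi[X]_\nu).
\end{align*}
Moreover, if $w\models\varphi$, then the sets can be chosen so that every
sufficiently large $i$ is a witness for \textup{(1)}.
\end{theorem}

\begin{proof}
Conditions (2) and (3) say that $(X,Y)$ is certified on $w$. Write $\varphi_i$
for $\af(\varphi,w_{0i})$.

\smallskip\noindent($\Leftarrow$):
If $w_i\models\varphi_i[X]_\nu$, then $w_i\models\varphi_i$ by
Lemma~\ref{lem:sound}(a), and so $w\models\varphi$ by Lemma~\ref{lem:af}.

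\smallskip\noindent($\Rightarrow$):
Go through $\mu(\varphi)\cup\nu(\varphi)$, shortest formulas first, and decide
membership by the rules
\begin{align*}
\psi\in X &\iff w\models\G\F(\psi[Y]_\mu) &&\text{for } \psi\in\mu(\varphi),\\
\psi\in Y &\iff w\models\F\G(\psi[X]_\nu) &&\text{for } \psi\in\nu(\varphi).
\end{align*}
This is well defined. The rule for a $\mu$-formula consults only the membership
of its $\nu$-subformulas, which are shorter, and vice versa. Conditions (2) and
(3) hold by construction.

The dual pair $(X',Y')$ is certified as well, because the rules and
Lemma~\ref{lem:dual} give
\begin{align*}
\ol\psi\in X' &\implies w\not\models\F\G(\psi[X]_\nu)
              \implies w\models\G\F(\ol\psi\,[Y']_\mu),\\
\ol\psi\in Y' &\implies w\not\models\G\F(\psi[Y]_\mu)
              \implies w\models\F\G(\ol\psi\,[X']_\nu).
\end{align*}
Let $n$ be the index that Lemma~\ref{lem:sound} provides for $(X',Y')$. For
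every $i\ge n$ we obtain
\begin{align*}
w\models\varphi
&\implies w_i\not\models\ol{\varphi_i}
   &&\text{(Lemma~\ref{lem:af})}\\
&\implies w_i\not\models\ol{\varphi_i}\,[Y']_\mu
   &&\text{(Lemma~\ref{lem:sound}(b))}\\
&\implies w_i\models\varphi_i[X]_\nu
   &&\text{(Lemma~\ref{lem:dual}),}
\end{align*}
where Lemma~\ref{lem:dual} applies to $\varphi_i$ by the second claim of
Lemma~\ref{lem:af}. So every $i\ge n$ is a witness for (1).
\end{proof}

\begin{example}
Let $\varphi=\F c\wedge\G(a\U\G b)$ and $w=\{a,c\}\{b\}^\omega$. The rules
reject $\F c$, and then put $\G b$ into $Y$, $a\U\G b$ into $X$, and
$\G(a\U\G b)$ into $Y$. The dual pair is $(\emptyset,\{\G\neg c\})$, and for it
we can take $n=1$. Indeed, $i=0$ is not a witness for (1), since
$\varphi[X]_\nu=\false\wedge\G(a\W\G b)$. One step later, $\varphi_1[X]_\nu$ is
equivalent to $\G(a\W\G b)$, which holds on $w_1$. \qee
\end{example}

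\section{Consequences for the Constructions}
\label{sec:cons}

The automata of \cite{EKS18} are unaffected by the change of proof, and we do
not repeat them. For the deterministic and limit-deterministic ones, that paper
proves by one more structural induction that a witness for (1) can always be
postponed. The last sentence of Theorem~\ref{thm:master} can take the place of
this lemma.

\paragraph{Deterministic automata.}
The coB\"uchi automaton for condition (1) in \cite[Section~6]{EKS18} tries one
index $i$ at a time. It moves to a later index whenever an attempt fails, and
accepts if this happens finitely often. So it accepts only if some index is a
witness, and it does accept if all sufficiently large indices are witnesses. By
Theorem~\ref{thm:master}, these two properties suffice for the union over all
$X,Y$ of the intersections with (2) and (3) to be the language of $\varphi$.

\paragraph{Limit-deterministic automata.}
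Here the following variant is used \cite[Section~8]{EKS18}.

\begin{corollary}
A word $w$ satisfies $\varphi$ iff there are $X\subseteq\mu(\varphi)$,
$Y\subseteq\nu(\varphi)$, and $i\ge0$ with
\[
w_i\models\af(\varphi,w_{0i})[X]_\nu\ \wedge
\bigwedge_{\psi\in X}\G\F(\psi[Y]_\mu)\ \wedge
\bigwedge_{\psi\in Y}\G(\psi[X]_\nu).
\]
\end{corollary}

\begin{proof}
The displayed condition implies (1)--(3). Conversely, if $w\models\varphi$, take
$X$ and $Y$ as in the last sentence of Theorem~\ref{thm:master}. Each of the
finitely many conjuncts then holds for all sufficiently large $i$.
\end{proof}

\paragraph{The meaning of the advice.}
Our proof never identifies the sets that it constructs. They turn out to be the
ones chosen in \cite{EKS18}.

\begin{corollary}
If $(X,Y)$ is certified on $w$, then $w\models\G\F\psi$ for all $\psi\in X$ and
$w\models\F\G\psi$ for all $\psi\in Y$. The pair constructed in the proof of
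Theorem~\ref{thm:master} is
\[
X=\{\psi\in\mu(\varphi)\mid w\models\G\F\psi\},\qquad
Y=\{\psi\in\nu(\varphi)\mid w\models\F\G\psi\}.
\]
\end{corollary}

\begin{proof}
For the first claim, combine the tests with Lemma~\ref{lem:sound}. Applied to
the constructed pair, this claim gives both inclusions from left to right.
Applied to the dual pair, it gives $w\models\F\G\ol\psi$ for
$\psi\in\mu(\varphi)\setminus X$ and $w\models\G\F\ol\psi$ for
$\psi\in\nu(\varphi)\setminus Y$, and hence the reverse inclusions.
\end{proof}

\section{Discussion}
\label{sec:disc}

The theorem, the two rewritings, and the insight that the subformula order keeps
the tests from being circular are due to Esparza, K\v{r}et\'insk\'y, and Sickert
\cite{EKS18,EKS20}. Lemma~\ref{lem:af} is standard in this line of work
\cite{EK14,EKS18}. The local steps of Lemma~\ref{lem:sound}, which exchange
$\mathbf{U}$ and $\mathbf{W}$, are those of parts (a2) and (b2) of the lemma in
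\cite[Section~5.3]{EKS18}.

The difference lies in what has to be proved. The four implications of that
lemma assume inclusions between the advice and the sets of subformulas that hold
once, infinitely often, always, or almost always. Negation pairs up these
implications, so two of the four inductions could be saved there as well. Their
hypotheses would still have to be connected to the tests, and this is the
purpose of the stability lemma, of the induction along an enumeration of
$X\cup Y$, and of the proof that the true advice passes the tests
\cite[Sections~5.1 and~5.4]{EKS18}. In our proof the tests themselves are the
hypothesis of Lemma~\ref{lem:sound}, and they also define the advice, so no such
connection is needed. What remains of stabilization is the choice of $n$ in the
first line of the proof of that lemma.

The closest later work concerns the normalization of LTL, where condition (1) is
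replaced by a single formula. Sickert and Esparza \cite{SE20} derive a normal
form from the lemmas of \cite{EKS18}. Esparza, Rubio, and Sickert
\cite[Section~4]{ERS24} reorganize the argument around a Contextual Equivalence
Lemma. That lemma is proved by well-founded induction on the advice, and
requires two properties of each rewriting, to be established separately: it is
exact under the true advice, and it is monotone in the advice. Our proof uses
neither property. The operation of complementing and negating a set of guesses,
which gives our dual pair, already appears there as the dual of a context
\cite[Lemma~4.2(4)]{ERS24}, but completeness is obtained by choosing the true
context. The same paper gives a second proof of normalization by rewrite rules,
which does not produce the decomposition of Theorem~\ref{thm:master}. Weinhuber
et al.\ \cite{WPDV26}, when comparing two normal forms, enlarge one advice set
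by the formulas that pass their test, a step related to our greedy choice.

Deducing completeness from soundness for the negation is a familiar pattern in
logic, for instance in determinacy arguments. It applies here because, under
dual advice, the test of a subformula and the test of its negation are
complementary, so that every word passes exactly one of them.

\end{document}
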